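# Global Saturated Boundary Stabilization of Linear Conservation Laws and an Arithmetic Threshold for Low-Gain Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saturated boundary feedback is studied for linear 1D conservation laws with constant positive speeds, in-domain disturbances and measured outgoing trace. Neither stability nor passivity of the open loop is assumed. Let $r$ be the number of rationally independent travel times. A global input-to-state estimate for the sup norm of the state, exponential near the origin, is achievable if and only if no characteristic root lies in the open right half-plane and a uniform Hautus condition holds. This is proved for every $r$ when the data are measured in $BV$, and for $r\le5$ when they are measured in $L^\infty$. In finite dimension, the same conditions give semi-global stabilization by linear feedback that never saturates. In $L^\infty$, this low-gain principle is shown to hold for $r\le3$ and to have a counterexample for every $r\ge4$.

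---

Networks of strings, transmission lines and channels are described by transport equations that are coupled and actuated at their ends [2]. Since actuators saturate, a basic question is which of these systems can be globally stabilized by a bounded input.

In finite dimension the answer is classical. Sussmann, Sontag and Yang [3], [4] showed that bounded feedback suffices exactly when the plant is stabilizable and has no exponentially unstable mode. Lin and Saberi [5] showed that, under the same conditions, any bounded set of initial states can be handled by a linear feedback that never saturates.

For hyperbolic systems, the global feedback results known to us start from a stable or passive open loop. This is the case in [6], [7] and in the recent input-to-state stability (ISS) estimates of Marx [8]. Regions of attraction in the sup norm are estimated in [9]. Among open-loop results, [10] gives spectral conditions for null controllability with small energy, which does not bound the amplitude, and [11] treats global constrained controllability for groups of isometries.

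Our starting point is the work of Shreim, Ferrante and Prieur [1], who design a saturated boundary feedback against in-domain disturbances by matrix inequalities. Their objective forces the open loop to be exponentially stable (Remark 1). We keep their model and their measurement, allow polynomially growing open loops, and prove three results.

1. Global ISS with local exponential stability is achievable if and only if two spectral conditions hold. The state is measured in $L^\infty$. The data are measured in $BV$ for arbitrary speeds, or in $L^\infty$ when the travel times have rational rank $r\le5$ (Theorem 1).
2. For $r\le3$, the same conditions characterize linear low-gain stabilization in $L^\infty$ (Theorem 2).
3. For every $r\ge4$, linear low-gain stabilization fails for a fully actuated lossless junction (Theorem 3). For $r=4,5$, nonlinear feedback therefore achieves without saturating what no linear feedback can.

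Several ingredients are borrowed. Bézout identities in algebras of measures are standard [12], [13]. Shifting the open-loop poles slightly to the left is the low-gain idea of [5], and scheduling the gain goes back to [14]. Realizing a controller from its closed-loop maps, with the disturbance split by amplitude, comes from system level synthesis [15], [16]. The gap between linear and nonlinear solvability resembles the one found by Bourgain and Brezis for the divergence equation [17].

Section I states the problems and Section II settles well-posedness. Section III contains the criterion and the designs, and Section IV the counterexample. Two lemmas of harmonic analysis are proved in the Appendix.

### Notation

For vectors, $|\cdot|$ is the maximum norm. Functions are identified almost everywhere and extended by zero outside their domains. The norm $\|f\|_{BV}$ is the total variation on $\mathbb R$ of this extension, so $\|f\|_\infty\le\|f\|_{BV}$. The Dirac mass at $t$ is $\delta_t$, the variation of a measure $\mu$ is $|\mu|$, and a hat denotes the Laplace transform. Determinants and adjugates of matrices of measures refer to convolution. We set $\mathbb T=\mathbb R/2\pi\mathbb Z$. Positive constants $C,c$ may change from line to line.

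## I. Problem Statement

### A. Problem setup

Consider
$$
\begin{aligned}
&X_t(t,z)+\Lambda X_z(t,z)=Nd(t,z), && t>0,\ z\in(0,1),\\
&X(t,0)=HX(t,1)+B\sigma(u(t)), && X(0,\cdot)=X_0,
\end{aligned}\tag{1}
$$
with state in $\mathbb R^n$, input in $\mathbb R^m$ and output $y=X(\cdot,1)$. Here $\Lambda=\operatorname{diag}(1/\tau_1,\dots,1/\tau_n)$ with $\tau_i>0$, and $\sigma$ saturates the $i$th component at $\pm\bar u_i$, with $\bar u_i>0$. Put
$$h=\min_i\tau_i,\qquad L=\sum_i\tau_i,\qquad I_j=[jh,(j+1)h).$$

The *rank* $r$ is the dimension over $\mathbb Q$ of the span of the travel times $\tau_i$. The group they generate is $\{a\cdot k:k\in\mathbb Z^r\}$ for some $a\in\mathbb R^r$ with positive, rationally independent entries. Define
$$D=\operatorname{diag}(\delta_{\tau_1},\dots,\delta_{\tau_n}),\qquad E=\delta_0I-DH,\qquad \Delta=\det E .$$
The measure $\Delta-\delta_0$ has finite support in $[h,L]$. Hence $\Delta$ has a convolution inverse $G$, given by a locally finite Neumann series. The two spectral conditions are:

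- **(H1)** $\hat\Delta(s)\ne0$ for $\operatorname{Re}s>0$.
- **(H2)** The $n$th singular value of $[\hat E(s)\ \ \hat D(s)B]$ is bounded away from zero on $\operatorname{Re}s\ge0$.

Condition (H1) allows infinitely many imaginary roots, including multiple ones. For example, it holds whenever $H$ is triangular with unit diagonal.

### B. Notion of solution

For $\mathcal X=BV$ or $L^\infty$, write $\|d\|_{t,\mathcal X}^2=\int_0^t\|d(s,\cdot)\|_{\mathcal X}^2\,ds$. Throughout, $X_0\in L^\infty$, and $d$ is measurable with $\|d\|_{t,L^\infty}<\infty$ for all $t$.

**Definition 1.** A *controller* is a causal map $\mathbf K:L^\infty_{\rm loc}(\mathbb R_{\ge0};\mathbb R^n)\to L^\infty_{\rm loc}(\mathbb R_{\ge0};\mathbb R^m)$. A *solution* consists of signals $x,y,u\in L^\infty_{\rm loc}(\mathbb R_{\ge0})$ and the state
$$X_i(t,z)=x_i(t-\tau_iz)+X_{0,i}\Big(z-\frac t{\tau_i}\Big)+\int_0^t(Nd)_i\Big(s,z-\frac{t-s}{\tau_i}\Big)ds,\tag{2}$$
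where $y$ is the right-hand side at $z=1$, $u=\mathbf K(y)$ and $x=Hy+B\sigma(u)$.

**Problem 1.** Given $\mathcal X$, find a controller, functions $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$, and constants $\kappa,\omega,\rho>0$ such that
$$\|X(t)\|_\infty\le\beta(\|X_0\|_{\mathcal X},t)+\gamma(\|d\|_{t,\mathcal X})\tag{3}$$
whenever the norms on the right are finite, and
$$\|X(t)\|_\infty\le\kappa e^{-\omega t}\|X_0\|_\infty+\kappa\|d\|_{t,L^\infty}\tag{4}$$
whenever $\|X_0\|_\infty+\|d\|_{t,L^\infty}\le\rho$.

**Problem 2 (low-gain design).** Let $d=0$. For every $M>0$, find a *linear* controller and $\kappa,\omega>0$ such that $\|X_0\|_\infty\le M$ implies $\sigma(u)=u$ and $\|X(t)\|_\infty\le\kappa e^{-\omega t}\|X_0\|_\infty$.

**Remark 1.** In [1], the $L^2$ version of (4) is required for data of every size. Apply it to $(cX_0,cd)$, divide by $c$ and let $c\to\infty$ at fixed $t$. The response to the bounded input disappears, so the open loop satisfies the same estimate with the same constants. This familiar scaling argument is the reason for the nonlinear gains in (3).

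## II. Well-posedness of the Closed-Loop System

Let $w_i(t)$ be the sum of the last two terms of (2) at $z=1$. The signal $w$ depends only on the data.

**Proposition 1.** *For every controller there is a unique solution. It is characterized by $u=\mathbf K(y)$ and*
$$E*y=DB*\sigma(u)+w.\tag{5}$$
*With $b_j^2=\int_{jh-L}^{(j+1)h}\|d(s,\cdot)\|^2_{\mathcal X}ds$, one has*
$$\|w1_{I_j}\|_{\mathcal X}\le C\big(1_{jh<L}\|X_0\|_{\mathcal X}+b_j\big),\tag{6}$$
$$\|X(t)\|_\infty\le C\big(\|(y,\sigma(u))\|_{L^\infty(t-L,t)}+1_{t<L}\|X_0\|_\infty+\|d\|_{t,L^\infty}\big).\tag{7}$$

*Proof.* Formula (2) gives $y=D*(Hy+B\sigma(u))+w$, which is (5). Since $D$ delays by at least $h$ and $\mathbf K$ is causal, this determines $y$ successively on $I_0,I_1,\dots$

For $t\in I_j$, the integral defining $w_i(t)$ may be taken over the fixed interval $(jh-L,(j+1)h)$. As a function of $t$, its integrand is a rescaled translate of $(Nd)_i(s,\cdot)$. Minkowski's inequality gives (6). The bound (7) is read from (2). ∎

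## III. Stability Analysis and Control Design

### A. Necessary Conditions

**Proposition 2.** *If Problem 1 (for either $\mathcal X$) or Problem 2 is solvable, then (H1) and (H2) hold.*

*Proof.* Let $d=0$. By (2), boundedness or exponential decay of $\|X(t)\|_\infty$ passes to $x$, to $y$ and to $f:=B\sigma(u)=x-Hy$.

Take $q\in\mathbb C^n$ with $|q|=1$. The real and imaginary parts of $w=ce^{st}q1_{I_0}$ arise from initial states in $BV$. Combining the two solutions and transforming (5) gives
$$chq=\hat E(s)\hat y(s)-\hat D(s)\hat f(s)$$
whenever the transforms converge.

Suppose $\operatorname{Re}s>0$ and $q^*\hat E(s)=0$. For every $c>0$, a controller makes these solutions bounded, so the identity applies. Multiplying by $q^*$ bounds $c$ in terms of $s$ and the saturation levels, which is absurd. This proves (H1).

Condition (H2) is clear for large $\operatorname{Re}s$, where $\hat E(s)$ is close to $I$. On the remaining strip, fix a small $c$. The exponential estimate bounds $\hat y(s)$ and $\hat f(s)\in\operatorname{Ran}B$ uniformly in $s$ and $q$. Thus every unit vector has a uniformly bounded preimage under $[\hat E(s)\ \ \hat D(s)B]$. ∎

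### B. Sufficient Conditions

Condition (H2) enters only through the following standard fact.

**Lemma 1.** *Under (H2), there are $\omega>0$ and real matrix measures $P,Q$ on $[0,\infty)$ with $\int e^{\omega t}d(|P|+|Q|)<\infty$ and*
$$E*P-DB*Q=\delta_0I.\tag{8}$$

*Proof.* By uniform continuity, (H2) holds on $\operatorname{Re}s\ge-\omega$ for some $\omega>0$. Consider the Banach algebra of measures $\sum_{t\ge0}c_t\delta_t$ with norm $\sum|c_t|e^{\omega t}$.

For a character $\Xi$ of this algebra, $t\mapsto e^{-\omega t}|\Xi(\delta_t)|$ is multiplicative and at most one. Hence $|\Xi(\delta_t)|=e^{-\alpha t}$ for $t>0$, with $\alpha\in[-\omega,\infty]$. By Kronecker's theorem, $\Xi(D)$ is a limit of values $\hat D(s)$ with $\operatorname{Re}s\ge-\omega$. So $\Xi([E\ \ DB])$ has rank $n$.

The $n\times n$ minors of $[E\ \ DB]$ therefore generate the unit ideal, and Cramer's rule gives a right inverse. Taking real parts gives (8). ∎

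Condition (H1) is used through the filters
$$G_\varepsilon=e^{-\varepsilon t}G,\qquad \mu_\varepsilon=\delta_0-\Delta*G_\varepsilon,\qquad0<\varepsilon\le1 .$$
Thus $\hat\mu_\varepsilon(s)=1-\hat\Delta(s)/\hat\Delta(s+\varepsilon)$, and $\mu_\varepsilon$ is supported in $[h,\infty)$.

**Lemma 2.** *Under (H1), there are $C,N_0$ such that, for all $\varepsilon\in(0,1]$, all $t\ge0$ and all intervals $I\subset[t,t+h]$,*
$$|\mu_\varepsilon|([t,t+h])\le C\varepsilon(1+t)^{(r-1)/2}e^{-\varepsilon t/2},\tag{9}$$
$$|\mu_\varepsilon(I)|\le C\sqrt\varepsilon,\tag{10}$$
$$|G|([t,t+h])\le C(1+t)^{N_0}.\tag{11}$$

*Proof.* Write $\Delta=\sum\Delta_k\delta_{a\cdot k}$ and $\mu_\varepsilon=\sum m_k\delta_{a\cdot k}$. The atoms of $\mu_\varepsilon$ and $G$ are sums of travel times. Those in $[t,t+h]$ therefore have $|k|\le C(1+t)$, and there are at most $C(1+t)^{r-1}$ of them.

For $\theta\in\mathbb T^r$, let $F_\theta(s)=\sum\Delta_ke^{-ik\cdot\theta-s\,a\cdot k}$. Then $F_0=\hat\Delta$, $F_\theta(s+i\xi)=F_{\theta+\xi a}(s)$, and $F_\theta(s)\to1$ as $\operatorname{Re}s\to\infty$. By the theorems of Kronecker and Hurwitz, no $F_\theta$ vanishes in $\operatorname{Re}s>0$. On $|s|\le4$ we can factor
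$$F_\theta(s)=g(s)\prod_{l=1}^J(s-s_l),\qquad\operatorname{Re}s_l\le0,$$
with $J,g,1/g,g',g''$ bounded uniformly in $\theta$. To see this near a given $\theta$, divide out the zeros inside a zero-free circle of radius between 5 and 6 and apply the maximum principle. Then use compactness of $\mathbb T^r$.

Consequently
$$S(s):=\frac{F_\theta(s)}{F_\theta(s+\varepsilon)}=\frac{g(s)}{g(s+\varepsilon)}\prod_l\Big(1-\frac{\varepsilon}{s+\varepsilon-s_l}\Big).$$
Let $s=\alpha+i\xi$ with $-\varepsilon/2\le\alpha\le1$ and $|\xi|\le1$. All factors are bounded, and $|S'(s)|\le C\varepsilon(1+\sum_l|s+\varepsilon-s_l|^{-2})$. Hence
$$\int_{\xi_0}^{\xi_0+1}|S'(\alpha+i\xi)|\,d\xi\le\frac{C\varepsilon}{\alpha+\varepsilon}$$
for $\xi_0=0$, and for every $\xi_0$ by changing $\theta$.

Fix $\varphi\in C_c^\infty(\mathbb R)$ equal to one on $[0,h]$, and put $\tilde\varphi(s)=\int\varphi(x)e^{sx}dx$. Laplace inversion gives
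$$\Phi(\theta):=\sum_k(a\cdot k)\,\varphi(a\cdot k-t)\,m_ke^{-ik\cdot\theta}=\frac1{2\pi i}\int_{\operatorname{Re}s=\alpha}S'(s)e^{st}\tilde\varphi(s)\,ds$$
for large $\alpha$. The function $S'$ is holomorphic and bounded on $\operatorname{Re}s\ge-\varepsilon/2$, and $\tilde\varphi$ decays rapidly on vertical strips. We may thus move the line to $\alpha=(1+t)^{-1}-\varepsilon/2$, which yields
$$\|\Phi\|_\infty\le C\varepsilon(1+t)e^{-\varepsilon t/2}.$$

Atoms of $\mu_\varepsilon$ in $[t,t+h]$ satisfy $a\cdot k\ge\max(h,t)$. Parseval's identity, the Cauchy–Schwarz inequality and the count of atoms now give (9). The same argument with $1/F_\theta$ in place of $S'$ and $\alpha=(1+t)^{-1}$ gives (11).

For (10), recall that the projection onto the frequencies $\{k:a\cdot k\ge0\}$ is bounded on $L^{2r}(\mathbb T^r)$ [18, Theorem 8.7.2]. The part $\Phi_I$ of $\Phi$ with $a\cdot k\in I$ is a difference of two modulated projections of this kind. It has degree $O(1+t)$, so Nikolskii's inequality gives
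$$|\Phi_I(0)|\le C(1+t)^{1/2}\|\Phi_I\|_{L^{2r}}\le C\varepsilon(1+t)^{3/2}e^{-\varepsilon t/2}.$$
This holds for every subinterval, so summation by parts removes the monotone factor $a\cdot k$. We obtain $|\mu_\varepsilon(I)|\le C\varepsilon(1+t)^{1/2}e^{-\varepsilon t/2}\le C\sqrt\varepsilon$. ∎

The next result replaces a large short signal, modulo $\Delta$, by a small long one.

**Proposition 3.** *Assume (H1). Let $\mathcal X=BV$, or let $\mathcal X=L^\infty$ and $r\le5$. For each $\eta>0$ there are $C_\eta,\omega_\eta>0$ such that every $e\in\mathcal X$ vanishing outside $I_0$ can be written as $e=v+\Delta*p$, with $v=0$ for $t<h$, $p=0$ for $t<0$, and*
$$\|v\|_\infty\le\eta\|e\|_{\mathcal X},\qquad|v(t)|+|p(t)|\le C_\eta \exp(-\omega_\eta t)\|e\|_{\mathcal X}.$$

*Proof.* We argue componentwise.

*Case $\mathcal X=BV$.* Take $v=\mu_\varepsilon*e$ and $p=G_\varepsilon*e$. Both decay exponentially by (9) and (11). Since $e=\int1_{[s,h]}\,de(s)$, estimate (10) gives $\|v\|_\infty\le C\sqrt\varepsilon\|e\|_{BV}$. Choose $\varepsilon$ small.

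*Case $\mathcal X=L^\infty$, $r\le3$.* Average over dyadic gains:
$$\mu^J=\frac1J\sum_{j=1}^J\mu_{2^{-j}},\qquad G^J=\frac1J\sum_{j=1}^JG_{2^{-j}} .$$
Then $\mu^J+\Delta*G^J=\delta_0$, and (9) gives
$$|\mu^J|([t,t+h])\le\frac CJ\sum_{j\ge1}2^{-j}(1+t)\exp(-2^{-j-1}t)\le\frac CJ.\tag{12}$$
Take $v=\mu^J*e$ and $p=G^J*e$ with $J$ large.

*Case $\mathcal X=L^\infty$, $r\le5$.* For a measure $\mu$, write $\mu^\sharp\psi(t)=\int\psi(t+s)\,d\mu(s)$. We claim that there is $T\ge h$ such that
$$\|\psi\|_{L^1(0,h)}\le\eta\|\psi\|_{L^1(h,T+L)}\tag{13}$$
on the kernel of $\Delta^\sharp:L^1(0,T+L)\to L^1(0,T)$.

Assume this for the moment. The Hahn–Banach theorem gives $v\in L^\infty(h,T+L)$ such that $\|v\|_\infty\le\eta\|e\|_\infty$ and $e-v$ annihilates the kernel. The operator $\Delta^\sharp$ is onto, with right inverse given by $G^\sharp$. By the closed range theorem, $e-v=\Delta*p$ for some $p\in L^\infty(0,T)$. Finally, $p=G*(e-v)$ is bounded by $C_\eta\|e\|_\infty$, as required.

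Suppose (13) fails for every $T$. For large integers $T=j$, there are then kernel elements with $\|\psi_j\|_{L^1(0,h)}=1$ and $\|\psi_j\|_{L^1}\le1+1/\eta$. Extend them to negative times by subtracting $G^\sharp(1_{t<0}\Delta^\sharp\psi_j)$. Then $\Delta^\sharp\psi_j=0$ on $(-\infty,j)$. By (11),
$$\int|\psi_j|W\le C,\qquad W(t):=(1+\max(-t,0))^{-N_0-2}.$$

For $s\in(0,a_1)$ and $k=(k_1,k')\in\mathbb Z^r$, set
$$\Psi_{j,s}(k)=(2j+1)^{1-r}\,1_{|k'|\le j}\,\psi_j(s+a\cdot k),$$
and define
$$A_j(s)=\sum_{|a\cdot k|\le h+a_1}|\Psi_{j,s}(k)|,\qquad B_j(s)=\sum_k|\Psi_{j,s}(k)|W(a\cdot k),$$
$$R_j(s)=\sum_{a\cdot k<j-a_1}\Big|\sum_l\Delta_l\Psi_{j,s}(k+l)\Big|W(a\cdot k).$$
For fixed $k'$, integration in $s$ and summation in $k_1$ amount to integration over $\mathbb R$. Hence $\int A_j\ge1$ and $\int B_j\le C$. Also $\int R_j\le C/j$, because only those $k'$ within a bounded distance of the boundary of the box contribute.

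Thus there are $s_j$ with $B_j(s_j)+jR_j(s_j)<C'A_j(s_j)$, where $C'$ is independent of $j$. The sequence $\Psi_{j,s_j}/A_j(s_j)$ contradicts Lemma 5 of the Appendix, applied to $g_0(\theta)=\sum\Delta_le^{il\cdot\theta}$. ∎

### C. Control Design

Assume (H2), and fix $\bar v>0$ so small that $\|v\|_\infty\le2\bar v$ implies $\|Q*v\|_\infty\le\min_i\bar u_i$.

**Lemma 3.** *Let $w\mapsto v$ be any causal map on $L^\infty_{\rm loc}(\mathbb R_{\ge0};\mathbb R^n)$. Put*
$$p=G*(w-v),\qquad\mathbf Y(w)=P*v+(\operatorname{adj}E)*p,\qquad\mathbf U(w)=Q*v .$$
*Then $\mathbf Y$ has a causal inverse. Under the controller $\mathbf K=\mathbf U\circ\mathbf Y^{-1}$, all data for which $\|v\|_\infty\le2\bar v$ give $y=\mathbf Y(w)$ and $\sigma(u)=u=\mathbf U(w)$.*

*Proof.* By (8), $E*\mathbf Y(w)-DB*\mathbf U(w)=v+\Delta*p=w$. Equivalently,
$$\mathbf Y(w)=w+D*\big(H\mathbf Y(w)+B\mathbf U(w)\big).$$
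The last term depends on $w$ with a delay of at least $h$, so $\mathbf Y$ can be inverted successively on $I_0,I_1,\dots$ If $\|v\|_\infty\le2\bar v$, then $\mathbf U(w)$ does not saturate and $(\mathbf Y(w),\mathbf U(w))$ solves (5). Uniqueness concludes the proof. ∎

**Theorem 1.** *Let $\mathcal X=BV$ with $r$ arbitrary, or let $\mathcal X=L^\infty$ with $r\le5$. Problem 1 is solvable if and only if (H1) and (H2) hold. In that case it is solved by a controller that never saturates.*

*Proof.* Necessity is Proposition 2.

For sufficiency, let $\operatorname{clip}w$ be $w$ clipped componentwise to $[-\bar v,\bar v]$, and let $e_j=(w-\operatorname{clip}w)1_{I_j}$. If $e_j=0$, put $v_j=p_j=0$. If $e_j$ is the $\nu$th nonzero term, take the largest $\eta\in\{1,\frac12,\frac14,\dots\}$ with $\eta\|e_j\|_{\mathcal X}\le2^{-\nu}\bar v$. Proposition 3, translated by $jh$, gives $e_j=v_j+\Delta*p_j$. Here one decomposition is fixed in advance for each signal and each $\eta$. To define the controller on all signals, put $v_j=0$ and $p_j=G*e_j$ when $e_j\notin\mathcal X$.

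Set
$$v=\operatorname{clip}w+\sum_jv_j .$$
This map is causal, because $v_j$ vanishes before the end of $I_j$. Moreover $\|v\|_\infty\le2\bar v$ and $G*(w-v)=\sum_jp_j$. Lemma 3 gives a controller that never saturates, with
$$y=P*v+(\operatorname{adj}E)*\sum_jp_j,\qquad u=Q*v.\tag{14}$$

Fix $t$. By causality we may set $d=0$ after time $t$. If $\|X_0\|_\infty+\|d\|_{t,L^\infty}$ is small, then (6) gives $\|w\|_\infty\le\bar v$, so $y=P*w$ and $u=Q*w$. Lemma 1, (6) and (7) yield (4).

For (3), put $\alpha=\|X_0\|_{\mathcal X}$ and $b=\|d\|_{t,\mathcal X}$. Note that $\|e_j\|_{\mathcal X}\le\|w1_{I_j}\|_{\mathcal X}$ and $\sum b_j^2\le Cb^2$. Only finitely many values of $\eta$ occur when $\nu+\|e_j\|_{\mathcal X}\le M$. Hence there is a continuous increasing function $R\ge1$ such that, in this case, $(v_j,p_j)$ contributes at most
$$R(M)\exp\big(-(s-jh)/R(M)\big)\|e_j\|_{\mathcal X}$$
to (14) at times $s\ge jh$. We now bound three contributions to (7).

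- The term $\operatorname{clip}w$ contributes at most $C(e^{-\omega t}\alpha+b)$.
- The windows with $jh<L$ have $\nu\le C$ and $\|e_j\|_{\mathcal X}\le C(\alpha+b)$. For some $\beta_0\in\mathcal{KL}$, they contribute at most $\beta_0(\alpha+b,t)\le\beta_0(2\alpha,t)+\beta_0(2b,0)$.
- For $jh\ge L$, a nonzero $e_j$ requires $Cb_j>\bar v$. There are at most $Cb^2$ such windows, and they have $\nu\le C(1+b^2)$ and $\|e_j\|_{\mathcal X}\le Cb$. Their total contribution is bounded by a $\mathcal K$ function of $b$.

Adding these bounds gives (3). ∎

**Remark 2.** For every $r$, the $BV$ controller can also be made to attract, when $d=0$, every uniform limit of $BV$ states. This includes every continuous state on $[0,1]$. For such data there are finitely many nonzero $e_j$, and each is a uniform limit of $BV$ functions. If $e_j\notin BV$, write $e_j=e'+e''$ on $I_j$ with $e'\in BV$ and $\|\mu_1*e''\|_\infty\le2^{-\nu-1}\bar v$. Split $e''$ with $(\mu_1,G_1)$, and split $e'$ by Proposition 3 with the same amplitude bound. Then (14) and (7) give $\|X(t)\|_\infty\to0$.

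**Theorem 2.** *Let $r\le3$. Problem 2 is solvable if and only if (H1) and (H2) hold.*

*Proof.* Necessity is Proposition 2. For sufficiency, apply Lemma 3 to the linear map $v=\mu^J*w$, for which $p=G^J*w$. When $d=0$, the signal $w$ is supported in $[0,L]$, so (12) gives $\|v\|_\infty\le CM/J$. Choose $J\ge CM/\bar v$. Then the input does not saturate, and exponential decay follows from (7), (9), (11) and Lemma 1. ∎

## IV. Example: A Lossless Junction

Consider $n$ lines of equal impedance meeting at one node, with every incoming wave actuated:
$$H=\frac2n\mathbf 1\mathbf 1^\top-I,\qquad B=I,\qquad\tau_1,\dots,\tau_n\text{ rationally independent}.\tag{15}$$
Here $\mathbf 1=(1,\dots,1)^\top$, $r=n$ and $a=\tau$. Condition (H1) holds because $H$ is orthogonal. Condition (H2) holds because $\hat E+\hat DH=I$.

**Theorem 3.** *Consider (15) with $n\ge3$, $d=0$ and the saturation removed. There is $c>0$ with the following property. If $T\ge h$ and a linear map $X_0\mapsto u\in L^\infty(0,T)$ ensures*
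$$\|u\|_\infty\le\eta\|X_0\|_\infty,\qquad\|X(T)\|_{L^1}\le\eta'\|X_0\|_\infty$$
*for all $X_0\in C_c^\infty(0,1)$, then*
$$c\le\eta\int_0^T(1+t)^{-(n-1)/2}dt+\eta'.\tag{16}$$
*In particular, Problem 2 has no solution for (15) when $n\ge4$.*

*Proof. Step 1: a curved piece of the spectrum.* Let $\mathsf E(\theta)=I-\operatorname{diag}(z_j)H$ with $z_j=e^{-i\theta_j}$, so that $\hat E(i\xi)=\mathsf E(\xi\tau)$. The rank-one determinant formula gives
$$\det\mathsf E(\theta)=\frac in\,\Theta(\theta)\prod_j(1+z_j),\qquad\Theta(\theta)=\sum_jt_j,\quad t_j=\tan\frac{\theta_j}2 .$$
At the point $(t_j)=(1,\dots,1,1-n)$ of $\{\Theta=0\}$, the Hessian of $\Theta$ is diagonal and invertible, and
$$\nabla\Theta^\top(\nabla^2\Theta)^{-1}\nabla\Theta=\sum_j\frac{1+t_j^2}{2t_j}=\frac12\Big(n-1-\frac1{n-1}\Big)\ne0 .$$
So the hypersurface $\{\Theta=0\}$ has nonzero Gaussian curvature there.

Let $A(\theta)$ be the first row of $\operatorname{adj}\mathsf E(\theta)$. On the hypersurface its first entry is
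$$A_1=\frac2n\,\frac{z_1}{1+z_1}\prod_{j\ge2}(1+z_j)\ne0 .$$
Take a probability measure $\nu_0$ with smooth density on a small patch around the chosen point. Then $\int A_1d\nu_0\ne0$. By the Fourier decay theorem for hypersurfaces of nonzero curvature [19, Ch. VIII, §3], its Fourier coefficients are $O((1+|k|)^{-(n-1)/2})$.

*Step 2: transfer to real frequencies.* Let $F_l=\sum_{|k|\le l}f_ke^{ik\cdot\theta}\ge0$ be the Fejér means of $\nu_0$. Let $\nu_l$ be the measure on $\mathbb R$ whose density is $F_l(\xi\tau)$ times the Fejér kernel with Fourier transform $(1-|t|/\epsilon_l)_+$. Then
$$\int e^{i\xi t}d\nu_l(\xi)=\sum_{|k|\le l}f_k\big(1-|t+k\cdot\tau|/\epsilon_l\big)_+ .$$
Choose $\epsilon_l\le1$ so that these tent functions have disjoint supports. Then $\nu_l$ is a probability measure whose transform is $O((1+|t|)^{-(n-1)/2})$, uniformly in $l$. Also $\int g(\xi\tau)d\nu_l\to\int g\,d\nu_0$ for every trigonometric polynomial $g$.

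Now fix $T$ and $\epsilon>0$. Approximating $\nu_l$ weakly, for large $l$, we obtain a finitely supported probability measure $\nu$ with
$$\Big|\int A_1(\xi\tau)d\nu\Big|\ge c,\qquad\int|\hat\Delta(i\xi)|^2d\nu\le\epsilon^2,$$
such that $K(t)=\int e^{i\xi t}d\nu$ satisfies $|K(t)|\le C(1+|t|)^{-(n-1)/2}$ for $|t|\le T+2L$. The constants $c,C$ do not depend on $T$ or $\epsilon$.

*Step 3: averaging.* Complexify the linear map. Fix $\varphi\in C_c^\infty(0,h)$ with integral one. Let $u^\xi,y^\xi$ correspond to the initial state for which $w=\varphi(t)e^{i\xi t}\mathbf e_1$, where $\mathbf e_1$ is the first basis vector. Truncate both signals to $[0,T]$. By (2),
$$E*y^\xi=w+D*u^\xi-w_T,\qquad w_T:=1_{t>T}\,D*(x1_{[0,T]}),$$
and $\|w_T\|_{L^1}\le C\|X(T)\|_{L^1}$. Transforming at $i\xi$ and multiplying by $A(\xi\tau)$ gives
$$\hat\Delta(i\xi)\,\hat y^\xi_1(i\xi)=A_1(\xi\tau)+A(\xi\tau)\hat D(i\xi)\int_0^Te^{-i\xi t}u^\xi(t)\,dt+O(\eta').$$

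Integrate this identity against $\nu$. The left side is at most $C_{T,\eta}\,\epsilon$ in modulus. The row $A(\xi\tau)\hat D(i\xi)$ is a fixed finite combination of terms $e^{-i\xi s}$ with $s\in[0,2L]$. By linearity,
$$\int e^{-i\xi(t+s)}u^\xi(t)\,d\nu(\xi)$$
is the value at time $t$ of the input assigned to the datum $w=\varphi\,K(\cdot-t-s)\mathbf e_1$. It is therefore bounded by $C\eta(1+t)^{-(n-1)/2}$ for almost every $t$. A single exceptional null set suffices, since all these data lie in a finite-dimensional space. Letting $\epsilon\to0$ gives (16).

Finally, a solution of Problem 2 gives such maps with $\eta=\max_i\bar u_i/M$ and with $\eta'\to0$ as $T\to\infty$. For $n\ge4$ the integral in (16) stays bounded, so $M$ cannot be arbitrarily large. ∎

**Remark 3.** Theorem 3 covers time-varying linear controllers and full state measurement. For $n=4,5$, Theorem 1 nevertheless gives a nonlinear output feedback for (15) that never saturates and converges uniformly on every ball of $L^\infty$. For $n=3$, linear designs exist, but (16) shows that they need a time of at least $e^{cM}$, for large $M$, to bring the ball of radius $M$ into the unit ball.

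## V. Conclusion

Global input-to-state stabilization of (1), with local exponential stability, has been characterized by (H1) and (H2). The characterization holds for $BV$ data with arbitrary speeds and for $L^\infty$ data up to rank five. The low-gain principle in $L^\infty$ holds for all systems of rank $r$ exactly when $r\le3$.

The controllers are infinite-dimensional and use the exact model. They are built from explicit filters, except for $L^\infty$ data with $r=4,5$, where the Hahn–Banach theorem is used. Two questions remain open: whether Theorem 1 holds in $L^\infty$ for $r\ge6$, and what linear laws can achieve for (15) when they are allowed to saturate.

## Appendix: Auxiliary Results

Below, $\check\chi$ denotes the inverse Fourier transform of $\chi$.

**Lemma 4.** *Let $\phi$ be smooth and real on an open set $O\subset\mathbb R^\ell$, with Hessian of constant rank $\varrho$. Assume $\ell\le3$ or $\ell=\varrho=4$. For $f\in L^1(\mathbb R^\ell)$ with Fourier support in a fixed compact subset of $O$, put $f_t=e^{it\phi(-i\nabla)}f$. Then*
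$$\int_0^T\|f_t\|_1\,dt\ge c\,(\log T)\|f\|_1\qquad(T\ge4).$$

*Proof.* The case $\ell=0$ is trivial. Otherwise it suffices to show that
$$\|f\|_1\le CR(\|f_s\|_1+\|f_t\|_1)\quad\text{for }R\ge1,\ s\in[R,2R],\ t\in[3R,4R],\tag{17}$$
then to average in $s,t$ and sum over $R=4^j$. Let $\chi\in C_c^\infty(O)$ equal one on the compact set, and let $K_t$ be the inverse transform of $\chi e^{it\phi}$.

Suppose first that $\ell+\varrho\le4$. Take $\zeta\in C_c^\infty$ whose integer translates sum to one. For $l\in\mathbb Z^\ell$, put
$$m_l=\chi\,\zeta(\sqrt s\,\nabla\phi-l)\,e^{-is\phi+i\sqrt s\,l\cdot\xi}.$$
Derivatives of $m_l$ of order $j$ are $O(s^{j/2})$. Cauchy–Schwarz with the weight $(1+|x|/\sqrt s)^\ell$ and Plancherel's theorem give $\|\check m_l\|_1\le Cs^{\ell/4}|\operatorname{supp}m_l|^{1/2}$. The supports have bounded overlap, and by the constant rank theorem only $O(s^{\varrho/2})$ of them are nonempty. Hence
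$$\|K_{-s}\|_1\le\sum_l\|\check m_l\|_1\le Cs^{(\ell+\varrho)/4}\le CR .$$
Since $f=K_{-s}*f_s$, this gives (17).

In the remaining cases, $2\ell-\varrho\le4$. Stationary phase in $\varrho$ variables gives $\|K_{s-t}\|_\infty\le CR^{-\varrho/2}$ [19, Ch. VIII]. By integration by parts, $K_{s-t}$ and $K_{-s}$ decay faster than any power of $|x|$ on $|x|\ge CR$, uniformly in $R$. Tile $\mathbb R^\ell$ by cubes $q$ of side $R$. These bounds and Plancherel's theorem give
$$\sum_q\|f_s\|_{L^\infty(q)}\le CR^{-\varrho/2}\|f_t\|_1,\qquad\|K_{-s}*(1_qf_s)\|_1\le CR^{\ell/2}\|f_s\|_{L^2(q)} .$$
Therefore
$$\|f\|_1\le CR^{\ell/2}\sum_q\|f_s\|^{1/2}_{L^1(q)}\|f_s\|^{1/2}_{L^\infty(q)}\le CR^{(2\ell-\varrho)/4}\big(\|f_s\|_1\|f_t\|_1\big)^{1/2},$$
which again gives (17). ∎

Let $W$ be the weight from Proposition 3. A sequence $\Psi=(\Psi_j)$ of functions on $\mathbb Z^r$ is called *bounded* if
$$\|\Psi\|:=\sup_j\sum_k|\Psi_j(k)|W(a\cdot k)<\infty .$$
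It is called *null* if, in addition, $\sum_{|a\cdot k|\le T}|\Psi_j(k)|\to0$ for every $T$. Null sequences form a closed subspace.

A smooth function $g=\sum g_le^{il\cdot\theta}$ on $\mathbb T^r$ acts by $(g\Psi)_j(k)=\sum_lg_l\Psi_j(k+l)$. Since $W(t+s)\le(1+|s|)^{N_0+2}W(t)$, there is an integer $M$ with $\|g\Psi\|\le C\|g\|_{C^M}\|\Psi\|$. The action preserves null sequences, by approximation with trigonometric polynomials.

**Lemma 5.** *Let $r\le5$ and let $g_0\neq0$ be a trigonometric polynomial. If $\Psi$ is bounded and $g_0\Psi$ is null, then $\Psi$ is null.*

*Proof. Step 1: a minimal counterexample.* Suppose the statement is false. The ring $\mathcal R$ of trigonometric polynomials is Noetherian. We may therefore choose a counterexample $\Psi$ whose ideal
$$\mathfrak p=\{g\in\mathcal R:g\Psi\text{ is null}\}$$
is maximal among the ideals of counterexamples. Every non-null $\chi\Psi$ with $\chi$ smooth then has the same ideal. In particular, $\mathfrak p$ is prime.

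Let $\Sigma$ be the common zero set of all smooth $g$ for which $g\Psi$ is null. By a partition of unity, $g\Psi$ is null whenever $g$ vanishes near $\Sigma$. Thus $\Sigma\ne\emptyset$.

If a smooth $g$ vanishes on $\Sigma$, then $g^{M+1}\Psi$ is null. Indeed, $g^{M+1}$ is the $C^M$ limit, as $\epsilon\to0$, of $g^{M+1}(1-\zeta(g/\epsilon))$, where $\zeta$ is a cutoff equal to one near $0\in\mathbb C$. This is the usual argument of weak spectral synthesis. It implies:

$(*)$ *If an open set $U$ meets $\Sigma$ and $g\in\mathcal R$ vanishes on $\Sigma\cap U$, then $g\in\mathfrak p$.*

To see this, take $\chi$ supported in $U$ and nonzero at a point of $\Sigma$. Then $(\chi g)^{M+1}\Psi$ is null and $\chi^{M+1}\Psi$ is not. Hence $g^{M+1}\in\mathfrak p$, and so $g\in\mathfrak p$.

*Step 2: a generic point.* By $(*)$, $\mathfrak p$ is the full vanishing ideal of its zero set $V\supset\Sigma$. This is an irreducible real algebraic subset of $\mathbb T^r$, of dimension $\ell\le r-1\le4$. Its singular points form a proper algebraic subset. Near any other point, $V$ is an analytic manifold defined by $r-\ell$ real elements of $\mathfrak p$ with independent differentials [20, §3.3].

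The ideal $\mathfrak p$ is not invariant under $a\cdot\nabla$. Otherwise, since the numbers $a\cdot l$ are distinct, it would contain a monomial of $g_0$, which is a unit. By $(*)$ and primality, there is thus a nonsingular point $\theta^0\in\Sigma$ at which $a$ is not tangent to $V$.

Choose a basis of $\mathbb R^r$ that starts with $a$ and continues with a basis of $T_{\theta^0}V$. Call the coordinates $(\xi_0,\xi,\xi')$, with $\xi\in\mathbb R^\ell$. Near $\theta^0$, the set $V$ is a graph over a ball in $\xi$, on which $\xi_0=\phi(\xi)$ with $\phi$ analytic. By implicit differentiation, the minors of $\nabla^2\phi$ are quotients of elements of $\mathcal R$ on this graph. By $(*)$, we can move $\theta^0$ within $\Sigma$ and shrink the ball so that $\nabla^2\phi$ has constant rank $\varrho$.

Suppose $\ell=4$ and $\varrho<4$. Then $r=5$ and $V$ is locally the graph of $\phi$. The local fibers of $\nabla\phi$ are affine, since their tangent spaces are orthogonal complements of one fixed tangent space of the image. Every point of the graph therefore lies on a segment contained in $V$.

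By analyticity, $V$ contains the whole line and its closure in $\mathbb T^5$, which is a coset of a subtorus. So at each point of the graph some nonzero integer vector is tangent. By Baire's theorem and analyticity, one such vector is tangent everywhere. After a linear change of $\xi$, the phase $\phi$ is then a linear function plus a function of three variables.

Linear terms only produce translations. In every case, then, the conclusion of Lemma 4 holds for $\phi$, with the unused variables treated as parameters.

*Step 3: the contradiction.* For $\chi\in C_c^\infty(\mathbb R^r)$ supported near $\theta^0$, define
$$\mathcal E_\chi\Psi_j(x)=\sum_k\Psi_j(k)\,\check\chi(x-k),\qquad x\in\mathbb R^r .$$
Since $\check\chi$ is a Schwartz function, $\mathcal E_\chi$ maps bounded sequences to sequences bounded in $L^1(W(a\cdot x)dx)$. It maps null sequences to sequences that tend to zero in $L^1$ of every slab $|a\cdot x|\le T$. Also $\mathcal E_{g\chi}\Psi=\mathcal E_\chi(g\Psi)$ for $g\in\mathcal R$.

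Take $\chi(\theta^0)=1$ and $U_j=\mathcal E_\chi\Psi_j$. The restrictions of $U_j$ to $\mathbb Z^r$ form the sequence $\chi\Psi$, which is not null because $\theta^0\in\Sigma$. Moreover $U_j=\check\chi_*\!*U_j$ for a cutoff $\chi_*$ equal to one on $\operatorname{supp}\chi$. Hence $U_j$ cannot tend to zero in $L^1$ of every slab.

Use the coordinates dual to $(\xi_0,\xi,\xi')$, of which the first is $t=a\cdot x$. Cut off $\phi$ away from the frequencies in use, so that $\phi(-i\nabla)$ is bounded on $L^1$. The function $\xi_0-\phi(\xi)$ vanishes on $V$ near $\theta^0$. By Hadamard's lemma, $\chi\cdot(\xi_0-\phi)=\sum_lg_l\chi_l$ with finitely many $g_l\in\mathfrak p$ and $\chi_l\in C_c^\infty$. Therefore
$$\big(-i\partial_t-\phi(-i\nabla)\big)U_j=\sum_l\mathcal E_{\chi_l}(g_l\Psi)_j\longrightarrow0$$
in $L^1$ of every slab.

Put $f_j=U_j|_{t=0}$. Duhamel's formula shows that $U_j(t)-e^{it\phi(-i\nabla)}f_j\to0$ in $L^1$, locally uniformly in $t$. Consequently $\limsup_j\|f_j\|_1>0$. Since $W=1$ on $t\ge0$, we also have
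$$\limsup_j\int_0^T\|e^{it\phi(-i\nabla)}f_j\|_1\,dt\le C$$
with $C$ independent of $T$. For large $T$ this contradicts Lemma 4. ∎
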